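# Distributed Time-Varying Stochastic Optimization: A Short Proof and a Correction of the Tracking Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Simonetto, Kester, and Leus, which states that a distributed asynchronous $\epsilon$-gradient algorithm tracks the optimizer of a constrained time-varying problem, at a linear rate and up to an explicit error bound. The bound is false as printed: its term for the drift of the optimizer is too small when the stepsize $\alpha$ is small. We give a short proof of a corrected theorem, based on one scalar recursion. The corrected drift term is the best possible, while the other terms, the rate, and the stepsize range are at least as good as the original ones. The printed theorem follows whenever the optimizer is static or $\alpha$ is at least an explicit threshold $\alpha_0$. For every $\alpha<\alpha_0$, and on every network, we give a counterexample.

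## I. Introduction

Let $n\ge2$ nodes, labeled by $i\in V=\{1,\dots,n\}$, communicate over links that are activated at random. At time $k$, node $i$ holds a cost $f_{i,k}(x,\omega)$, where $x\in\mathbb R^d$ is the decision variable and $\omega$ is a random vector whose distribution may change with $k$. The network has to follow the solution $x_k^*$ of

$$
\underset{x\in X_k}{\text{minimize}}\ \sum_{i\in V}F_{i,k}(x),\qquad F_{i,k}(x):=\mathbb E_{\omega,k}[f_{i,k}(x,\omega)]. \tag{1}
$$

Simonetto, Kester, and Leus [1] proposed to take one averaging step and one inexact projected gradient step at each time. Their Theorem 1 bounds the resulting mean-square error, and its proof goes through three lemmas. The third lemma uses that averaging shrinks the whole error by a factor $\gamma<1$. This fails when all nodes hold the same wrong value, since averaging then changes nothing.

We know of no later proof in the setting of [1], but related algorithms have been analyzed along two routes. The first couples several error recursions. Choi and Kim [2] use two recursions and a uniform bound on the iterates for a static constrained problem. For time-varying problems, Yuan, Xu, and Ling [3] use a $2\times2$ system in the unconstrained case, and Bastianello and Dall'Anese [4] use a $3\times3$ system in the composite case. These three works assume a fixed graph. The second route proves contraction toward an auxiliary fixed point and then estimates its distance from the optimizer. It is developed by Larsson and Michelusi [5] and applied to streaming data in [6]. These results have strengths that we do not pursue: [2] needs only the total cost to be strongly convex, and [3] obtains a smaller order in $\alpha$ for the unconstrained bias.

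**Contributions.** Theorem 1 of [1] cannot be proved as printed. We prove it for exactly those stepsizes for which it is true, and we obtain the sharp drift term for all stepsizes in its range.

The proof needs no separate recursion for the disagreement among the nodes and no auxiliary fixed point. Once centered, the local gradients at the optimizer sum to zero. They therefore interact only with the part of the error that averaging does shrink, and this gain absorbs them within the same iteration. A scalar convexity inequality removes the Hessians, which would otherwise spoil the orthogonality.

Several ingredients are borrowed. Centering at the mean gradient and estimating the total squared error both appear in [2]. The mean Hessian is classical and is used systematically in [5]. The elementary properties of the averaging matrix and the Peter–Paul treatment of the drift are as in [1]. Our counterexample is the translating quadratic of Madden, Becker, and Dall'Anese [7, Sec. 3.2], moved onto a circle so that it fits in a fixed compact set. None of the results of these papers is used in our proofs.

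**Organization.** Section II states the assumptions, the claim of [1], and two problems. Sections III and IV answer them in Theorems 1 and 2. Section V evaluates an example, and Section VI contains the proofs.

**Notation.** Norms are Euclidean, $\mathsf P_X$ is the projection onto $X$, and $|X|:=\max_{x\in X}\|x\|$. The second smallest eigenvalue of a symmetric matrix is $\lambda_2(\cdot)$. Dropping the node index from local vectors denotes their stack in $\mathbb R^{nd}$. The consensus subspace is $\mathcal C:=\{\mathbf 1_n\otimes x: x\in\mathbb R^d\}$, so that $\mathcal C^\perp$ consists of the stacks whose blocks sum to zero.

## II. Assumptions and Problem Statement

We work under the hypotheses of [1], omitting its structural assumption on $\omega$, which is not needed. Let $X_{k,k-1}$ be the convex hull of $X_k\cup X_{k-1}$.

**Assumption 1** *(Sets and costs).* The sets $X_k$, $k\ge0$, are nonempty, compact, and convex. Each $F_{i,k}$ is twice differentiable, with $m_fI\preceq\nabla^2F_{i,k}\preceq LI$ on $X_{k,k-1}$, where $0<m_f\le L$.

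**Assumption 2** *(Optimizers).* For all $i\in V$ and $k\ge1$,

$$
\|x_{k+1}^*-x_k^*\|\le\delta_x,\qquad \Big\|\sum_{j\ne i}\nabla F_{j,k}(x_k^*)\Big\|\le G .
$$

**Assumption 3** *(Communication).* The undirected graph $(V,E)$ is connected. The sets $E_k\subseteq E$ of active edges are i.i.d., and each edge is active with positive probability.

Let $W_k$ be the Laplacian of $(V,E_k)$ and let $\bar W:=\mathbb E[W_k]$. Since $\bar W$ is the Laplacian of a connected graph with positive weights, $\lambda_2(\bar W)>0$.

> **Algorithm 1** (from [1]). Start from any $y_{i,1}\in X_0$. For $k\ge1$, node $i$ computes
> $$
> v_{i,k+1}=y_{i,k}-\beta\sum_{j}[W_k]_{ij}\,y_{j,k},\qquad y_{i,k+1}=\mathsf P_{X_k}[v_{i,k+1}-\alpha\tilde g_{i,k}],
> $$
> where the approximate gradient satisfies
> $$
> 2|X_{k,k-1}|\;\|\tilde g_{i,k}-\nabla F_{i,k}(v_{i,k+1})\|\le\epsilon. \tag{2}
> $$

As in [1], the sequence of problems (1) is given in advance and $W_k$ is independent of $y_k$. Define

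$$
e_k:=y_k-\mathbf 1_n\otimes x_k^*,\qquad \gamma:=1-\beta\lambda_2(\bar W),\qquad \varrho:=1+\alpha^2L^2-\alpha m_f .
$$

Theorem 1 of [1] asserts that if $0<\beta<1/n$ and $0<\alpha<m_f/L^2$, then $0<\varrho<1$ and, with a linear rate,

$$
\liminf_{k\to\infty}\mathbb E\|e_k\|^2\le\frac{\alpha\hat\psi}{(1-\varrho)\sqrt\gamma}+\frac{n\delta_x^2}{(1-\varrho)(1-\sqrt\gamma)}, \tag{3}
$$

where

$$
\hat\psi:=\frac{n\epsilon}{\sqrt\gamma}\Big(\frac{\alpha\epsilon}{4|X_{k,k-1}|^2}+2\alpha L+2\Big)+\frac{\alpha nG^2}{1-\sqrt\gamma}.
$$

Our results hold whichever index $k$ is used in $\hat\psi$.

**Problem 1.** Prove linear convergence of Algorithm 1 to an explicit error bound, and recover (3) wherever possible.

**Problem 2.** Show that (3) fails for all the remaining stepsizes.

## III. Proposed Approach for Problem 1

The two relevant constants are the contraction factor of a centralized gradient step and a stepsize threshold:

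$$
q:=1-\alpha m_f,\qquad \alpha_0:=\frac{(1-\sqrt\gamma)\,m_f}{m_f^2+(1-\sqrt\gamma)L^2}<\frac{m_f}{L^2}.
$$

> **Theorem 1.** Let Assumptions 1–3 hold, and let $0<\beta<1/n$ and $0<\alpha<1/L$.
>
> (a) For every $k\ge0$, Algorithm 1 satisfies $\mathbb E\|e_{k+1}\|^2\le q^k\|e_1\|^2+B$, where
> $$
> B:=\frac{2n}{m_fq}\Big(\epsilon+\frac{\alpha G^2}{1-\gamma}\Big)+\frac{n\delta_x^2}{\alpha^2m_f^2}. \tag{4}
> $$
>
> (b) If $\alpha<m_f/L^2$, then $0<q<\varrho<1$ and
> $$
> \limsup_{k\to\infty}\mathbb E\|e_k\|^2\le B\le\frac{\alpha\hat\psi}{(1-\varrho)\sqrt\gamma}+\frac{n\delta_x^2}{\alpha^2m_f^2}. \tag{5}
> $$
> If in addition $\delta_x=0$ or $\alpha\ge\alpha_0$, then (3) holds, even with $\limsup$ in place of $\liminf$.

Since $m_f/L^2\le1/L$, the theorem covers every stepsize allowed in [1]. The right-hand sides of (3) and (5) differ only in the drift term.

## IV. Proposed Approach for Problem 2

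The drift term in (4) does not depend on the network. This is unavoidable, because nodes with identical costs lag behind the optimizer together.

> **Theorem 2.** Fix any network satisfying Assumption 3, any $0<m_f\le L$, and stepsizes $0<\beta<1/n$ and $0<\alpha<1/L$. For every $\delta_x>0$ and $r\ge\delta_x/2$, there is an instance of (1) on a fixed disk of radius $r$, satisfying Assumptions 1–2 and (2) with $G=\epsilon=0$, such that for every initialization
> $$
> \liminf_{k\to\infty}\mathbb E\|e_k\|^2\ge\frac{n\delta_x^2}{\alpha^2m_f^2+q\,\delta_x^2/r^2}. \tag{6}
> $$
> Hence the coefficient of $\delta_x^2$ in (4) cannot be decreased, and (3) is false for every $\alpha<\alpha_0$.

**Remark 1.** The costs in this instance do not depend on $\omega$, so the assumption of [1] that we omitted holds as well. For any given network, $\beta$, $m_f$, and $L$, the printed theorem is therefore valid exactly for $\alpha\in[\alpha_0,m_f/L^2)$.

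## V. Numerical Evaluation

Take two nodes joined by a link that is always active, and let $\beta=3/8$, $m_f=L=\delta_x=1$, and $r=30$. Then $\gamma=1/4$ and $\alpha_0=1/3$. On the instance of Theorem 2, the formulas give the following values.

| $\alpha$ | Claimed upper bound (3) | Lower bound (6) | Upper bound (4) |
|---|---|---|---|
| $1/2$ | $16$ | $7.98$ | $8$ |
| $1/3$ | $18$ | $17.88$ | $18$ |
| $1/10$ | $44.44$ | $181.82$ | $200$ |

In the last row, the error is more than four times the claimed bound.

## VI. Proofs

### A. Setting Up the Analysis

We use the Peter–Paul inequality in the form

$$
\|a+c\|^2\le\frac{\|a\|^2}{t}+\frac{\|c\|^2}{1-t},\qquad 0<t<1. \tag{7}
$$

*The averaging matrix.* The matrix $I_n-\beta W_k$ has nonnegative entries and unit row sums, so $v_{i,k+1}\in X_{k-1}$. For $z\in\mathbb R^n$,

$$
0\le z^{\mathsf T}W_kz\le\sum_{i<j}(z_i-z_j)^2\le n\|z\|^2 .
$$

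Thus $0<\gamma<1$, and $M_k:=(I_n-\beta W_k)\otimes I_d$ satisfies $0\preceq M_k\preceq I$. This matrix is symmetric and fixes $\mathcal C$ pointwise, so it preserves $\mathcal C^\perp$. Since $M_k^2\preceq M_k$,

$$
\mathbb E\|M_kz\|^2\le z^{\mathsf T}\mathbb E[M_k]z\le\gamma\|z\|^2\qquad\text{for every fixed } z\in\mathcal C^\perp. \tag{8}
$$

*The centered gradients.* Fix $k$, and set

$$
\bar g:=\frac1n\sum_j\nabla F_{j,k}(x_k^*),\qquad b_i:=\nabla F_{i,k}(x_k^*)-\bar g .
$$

The vectors $h_i:=\sum_{j\ne i}\nabla F_{j,k}(x_k^*)$ equal $(n-1)\bar g-b_i$, and the $b_i$ sum to zero. Hence $-b$ is the orthogonal projection of $h$ onto $\mathcal C^\perp$, and

$$
b\in\mathcal C^\perp,\qquad \|b\|^2\le nG^2. \tag{9}
$$

### B. Proof of Theorem 1

*Proof.* (a) Write $u_i:=v_{i,k+1}-x_k^*$ and $p_i:=y_{i,k+1}-x_k^*$, so that $u=M_ke_k$. The segment from $x_k^*$ to $v_{i,k+1}$ lies in $X_{k,k-1}$, and therefore

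$$
A_i:=I-\alpha\int_0^1\nabla^2F_{i,k}(x_k^*+tu_i)\,dt\qquad\text{satisfies}\qquad 0\preceq A_i\preceq qI .
$$

*Projection.* The variational inequality of the projection, tested at $x_k^*\in X_k$, reads $\|p_i\|^2\le p_i^{\mathsf T}(u_i-\alpha\tilde g_{i,k})$. Optimality of $x_k^*$ gives $p_i^{\mathsf T}\bar g\ge0$. Using also (2) and $\|p_i\|\le2|X_{k,k-1}|$, we get

$$
\|p_i\|^2\le p_i^{\mathsf T}\big(u_i-\alpha\nabla F_{i,k}(v_{i,k+1})+\alpha\bar g\big)+\alpha\epsilon
=p_i^{\mathsf T}(A_iu_i-\alpha b_i)+\alpha\epsilon .
$$

Since $2a^{\mathsf T}c\le\|a\|^2+\|c\|^2$, it follows that

$$
\|p_i\|^2\le\|A_iu_i-\alpha b_i\|^2+2\alpha\epsilon .
$$

*Removing the Hessians.* For real $s,c$ and $\lambda\in[0,q]$, convexity in $\lambda$ gives

$$
(\lambda s-c)^2\le\max\{(qs-c)^2,\,c^2\}\le(qs-c)^2+c^2 .
$$

Apply this to each coordinate in an orthonormal eigenbasis of $A_i$, and sum over the coordinates and the nodes:

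$$
\|p\|^2\le\|qM_ke_k-\alpha b\|^2+\alpha^2\|b\|^2+2n\alpha\epsilon. \tag{10}
$$

This holds for every realization, so the dependence of $A_i$ on $W_k$ plays no role.

*Averaging.* Split $e_k=e^\parallel+e^\perp$ along $\mathcal C\oplus\mathcal C^\perp$. Both $M_ke^\perp$ and $b$ lie in $\mathcal C^\perp$. By orthogonality and (7) with $t=\gamma$,

$$
\begin{aligned}
\|qM_ke_k-\alpha b\|^2&=q^2\|e^\parallel\|^2+\|qM_ke^\perp-\alpha b\|^2\\
&\le q^2\|e^\parallel\|^2+\frac{q^2}{\gamma}\|M_ke^\perp\|^2+\frac{\alpha^2\|b\|^2}{1-\gamma}.
\end{aligned}
$$

By (8) and the independence of $W_k$ and $e_k$, the first two terms together have expectation at most $q^2\,\mathbb E\|e_k\|^2$. With (9), (10), and $1\le1/(1-\gamma)$, this yields

$$
\mathbb E\|p\|^2\le q^2\,\mathbb E\|e_k\|^2+2n\alpha\Big(\epsilon+\frac{\alpha G^2}{1-\gamma}\Big).
$$

*Drift.* We have $e_{k+1}=p+\mathbf 1_n\otimes(x_k^*-x_{k+1}^*)$. By (7) with $t=q$, and because $1-q=\alpha m_f$,

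$$
\mathbb E\|e_{k+1}\|^2\le\frac{\mathbb E\|p\|^2}{q}+\frac{n\delta_x^2}{1-q}\le q\,\mathbb E\|e_k\|^2+(1-q)B .
$$

Induction on $k$ proves (a).

(b) It remains to compare constants. We have $\varrho=q+\alpha^2L^2>q>0$. Moreover,

$$
0<1-\varrho=\alpha m_f-\alpha^2L^2\le\alpha m_fq,\qquad
\frac{\hat\psi}{\sqrt\gamma}\ge2n\Big(\epsilon+\frac{\alpha G^2}{1-\gamma}\Big),
$$

where the last inequality uses $\gamma<1$ and $2\sqrt\gamma(1-\sqrt\gamma)\le1-\gamma$. These give (5). Finally, solving a linear inequality in $\alpha$ shows that

$$
\alpha\ge\alpha_0\iff(1-\varrho)(1-\sqrt\gamma)\le\alpha^2m_f^2. \tag{11}
$$

Hence (5) implies (3) when $\alpha\ge\alpha_0$ or $\delta_x=0$. ∎

### C. Proof of Theorem 2

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and choose $\zeta$ with $|\zeta|=1$ and $r|\zeta-1|=\delta_x$. For all $i$ and $k$, let

$$
X_k=\{x:|x|\le r\},\qquad f_{i,k}(x,\omega)=\frac{m_f}{2}\,|x-r\zeta^k|^2,
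$$

and use exact gradients. Then $x_k^*=r\zeta^k$, and the assumptions hold with $G=\epsilon=0$.

The gradient step produces $qv_{i,k+1}+(1-q)x_k^*$, which already lies in the disk. Averaging preserves the mean over the nodes. The mean error $w_k:=\frac1n\sum_iy_{i,k}-x_k^*$ therefore obeys

$$
w_{k+1}=qw_k-r(\zeta-1)\zeta^k,\qquad\text{so that}\qquad w_k=-\frac{r(\zeta-1)}{\zeta-q}\,\zeta^k+Cq^k
$$

for a constant $C$ determined by the initialization. Now $\|e_k\|^2\ge n|w_k|^2$, and

$$
|\zeta-q|^2=(1-q)^2+q|\zeta-1|^2=\alpha^2m_f^2+q\,\delta_x^2/r^2 .
$$

This proves (6).

As $r\to\infty$, the right-hand side of (6) tends to $n\delta_x^2/(\alpha m_f)^2$, the drift term of (4). If $\alpha<\alpha_0$, then by (11) this limit strictly exceeds the right-hand side of (3), in which $\hat\psi=0$. So (3) fails for all sufficiently large $r$. ∎

## VII. Conclusions

One scalar recursion shows that the algorithm of [1] converges linearly to an explicit error bound for all the stepsizes proposed there. The terms of the original bound that involve $\epsilon$ and $G$ are valid throughout that range. Its drift term is valid exactly when $\alpha\ge\alpha_0$, and the sharp replacement is $n\delta_x^2/(\alpha m_f)^2$. Since the approximate gradients enter only through (2), the corrected bound applies to any communication policy that enforces this condition, which is the purpose of the utility-based policy of [1]. We have not tried to optimize the terms in $\epsilon$ and $G$.
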